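# Iteration lower bounds for compact-stencil SPD preconditioners on a class of complex symmetric indefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VPMHSS method solves complex symmetric indefinite systems $(W+iT)x=b$ through sparse symmetric positive definite (SPD) sub-systems and avoids the fill of $W^2$. It slows down as the shift $\epsilon$ that makes $W+\epsilon T$ definite grows. We prove that this is unavoidable for the damped finite difference Helmholtz matrix in dimension $d\ge2$, with a fixed number (above $\sqrt2\pi$) of points per wavelength and at least $\epsilon$ points per side. Let $P$ be an SPD matrix with arbitrary variable entries on a fixed stencil, and with condition number at most a fixed power of $\epsilon$. If the convex hull of the stencil does not contain the stencil of $W^2$, or if $P$ is an H-matrix, then for some right-hand side GMRES preconditioned by $P$ needs at least $\epsilon^{1-o(1)}$ steps to halve the residual. The VPMHSS preconditioner attains the exponent $1$, whereas $T+W^2$ needs only $O(\epsilon^{1/2})$ steps. If a correction of rank $r$ is allowed that keeps the preconditioner SPD and polynomially conditioned, the optimal count for $n$ unknowns is $\epsilon^{o(1)}\min\{\epsilon,n/r\}$.

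**Keywords** Complex symmetric linear system · PMHSS method · Helmholtz equation · Preconditioning · GMRES · Lower bound

## 1 Introduction

We are concerned with preconditioned iterations for the linear system

$$\mathscr Ax=(W+iT)x=b, \tag{1}$$

where $W,T\in\mathbb R^{n\times n}$ are sparse and symmetric, $W$ is indefinite, $T$ is symmetric positive definite (SPD), and $b\in\mathbb C^n$. Such systems describe damped time-harmonic waves, structural vibrations and time-periodic control problems.

The HSS method [2] led to the PMHSS method of Bai, Benzi and Chen [1]. When $W$ and $T$ are both SPD, it needs only real SPD solves, and its convergence factor can be bounded independently of the problem. For indefinite $W$, the block preconditioners of Shen and Shi [15] and of Zhang and Dai [18] also work with SPD matrices. One of these is $\alpha T+W^2$, which has more nonzero entries than $\mathscr A$. Zheng, Zeng and Zhang [19] proposed the VPMHSS method to avoid that matrix; see [10] for a more recent preconditioner that avoids it too. With the choices $V=M$ and $\alpha=1$ of [19], their method reads as follows.

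**Method 1.1** *(The VPMHSS iteration method) Choose $\epsilon>0$ such that $M=W+\epsilon T$ is SPD, and put $P=M+\sqrt{1+\epsilon^2}\,T$. Starting from any $x_0\in\mathbb C^n$, compute*

$$x_{k+1}=x_k+\frac12\Big(1-\frac{\epsilon+i}{\sqrt{1+\epsilon^2}}\Big)P^{-1}(b-\mathscr Ax_k),\qquad k=0,1,2,\cdots.$$

This iteration always converges, but the bound in [19] for its convergence factor is $1-\frac18\epsilon^{-2}+O(\epsilon^{-4})$. GMRES [12] with the preconditioner $P$ lowers the number of steps to $O(\epsilon)$. Thus the robustness of PMHSS is lost. It is natural to ask whether another SPD matrix, as sparse as $P$ but with entries designed for the problem at hand, can restore it.

SPD preconditioners for the Helmholtz equation go back to Bayliss, Goldstein and Turkel [3]. They can also be obtained from indefinite factorizations [9] and from coercive reformulations [7]. If dense matrices are allowed, the absolute value of the coefficient matrix is an ideal choice [17], so definiteness alone is no obstacle.

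The negative results known to us do not settle the question. Ernst and Gander [8] explain the failure of particular methods. The bounds of Serra Capizzano and Tyrtyshnikov [13] concern circulant-like preconditioners. The query lower bounds of [6, 14] treat the matrix as a black box, whereas a preconditioner may depend on all its entries. Even a lower bound for the preconditioned condition number would not suffice, because GMRES can converge quickly on ill-conditioned matrices with clustered eigenvalues. Finally, $P^{-1}$ is dense, so one step can carry information across the whole grid.

In this paper we bound the iteration count itself. We treat the Helmholtz model problem at fixed resolution, and all polynomially conditioned SPD preconditioners on a fixed convex stencil. Among these, the exponent of $\epsilon$ in the iteration count can be lowered below $1$ if and only if the stencil contains that of $W^2$. When it does not, we also determine how much a coarse space can help. In particular, the count stays bounded only if the coarse space has dimension at least $n\epsilon^{-o(1)}$.

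The proof compares two matrices. The inverse of $\mathscr A$ transmits the propagating waves across almost $\epsilon$ grid layers. For a suitable complex $z$, the inverse of $\mathscr A+zP$ damps a definite share of them exponentially. We show that these two facts are incompatible with fast convergence of GMRES.

The paper is arranged as follows. Section 2 describes the model problem and states the main theorem. Section 3 gives a general lower bound for GMRES, and Section 4 applies it to prove the theorem. Section 5 presents preconditioners that attain the bound, and one that beats it with the stencil of $W^2$. Section 6 contains concluding remarks.

## 2 The model problem and the iteration bound

Let $d\ge2$, and let $K$ be the Dirichlet difference Laplacian on the grid $\{1,\cdots,L\}^d$. Its diagonal entries are $2d$, and its entries between neighboring sites are $-1$. Put $n=L^d$ and

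$$W=K-\omega^2I,\qquad T=\eta I,\qquad \epsilon=\omega^2/\eta, \tag{2}$$

so that $W+\epsilon T=K$ is SPD. The number of points per wavelength is $2\pi/\omega$. We fix $0<\omega<\sqrt2$ and let the damping $\eta>0$ be small.

Let $\mathbb P_k$ be the set of complex polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$. For an SPD matrix $P$, let $\mathrm{IT}(P)$ be the least $k$ such that

$$\min_{\varphi\in\mathbb P_k}\|\varphi(\mathscr AP^{-1})b\|\le\tfrac12\|b\|,\qquad\forall b\in\mathbb C^n.$$

This is the worst-case number of steps in which unrestarted, right-preconditioned GMRES halves the residual. Here $\|\cdot\|$ is the Euclidean norm, and $\kappa_2(\cdot)$ will denote the spectral condition number.

A *stencil* is a finite set $\mathcal S=-\mathcal S\subset\mathbb Z^d$ containing $0$. A matrix $Q$ has stencil $\mathcal S$ if $Q_{xy}=0$ whenever $y-x\notin\mathcal S$. The stencil of $W^2$ consists of the lattice points in the convex hull of $\pm2e_1,\cdots,\pm2e_d$.

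**Definition 2.1** *An SPD matrix $Q$ with stencil $\mathcal S$ is $\mathcal S$-admissible if at least one of the following holds:*

*(i) the convex hull of $\mathcal S$ does not contain all of $2e_1,\cdots,2e_d$;*

*(ii) the matrix with diagonal entries $Q_{xx}$ and off-diagonal entries $-|Q_{xy}|$ is positive semi-definite.*

**Theorem 2.1** *Fix $d\ge2$, $0<\omega<\sqrt2$, a stencil $\mathcal S$, and numbers $\beta>0$ and $0<\delta<1$. There is an $\epsilon_0$ such that the following holds for the problem (2) whenever $L\ge\epsilon\ge\epsilon_0$. Let $Q$ be $\mathcal S$-admissible, and let $P$ be SPD with*

$$\operatorname{rank}(P-Q)\le r\le n,\qquad \kappa_2(P)\le\epsilon^\beta,\qquad\kappa_2(Q)\le\epsilon^\beta .$$

*Then*

$$\mathrm{IT}(P)\ge\epsilon^{-\delta}\epsilon_r,\qquad\text{where}\quad \epsilon_r=\min\{\epsilon,n/r\}\ \text{ and }\ n/0=\infty. \tag{3}$$

*In particular, $\mathrm{IT}(Q)\ge\epsilon^{1-\delta}$.*

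The entries of $Q$ need not be constant, periodic or slowly varying. The theorem and the examples of Section 5 give the following dichotomy.

**Corollary 2.1** *Fix $d$ and $\omega$ as above, and $\beta\ge2$. Let the stencil $\mathcal S$ contain $e_1,\cdots,e_d$ and all lattice points of its convex hull. Let $\mathrm{IT}_*$ be the minimum of $\mathrm{IT}(P)$ over all SPD matrices with stencil $\mathcal S$ and $\kappa_2(P)\le\epsilon^\beta$. As $\epsilon\to\infty$, uniformly in $L\ge\epsilon$,*

$$\mathrm{IT}_*=\begin{cases}\epsilon^{1+o(1)},&\text{if $\mathcal S$ does not contain the stencil of $W^2$},\\ O(\epsilon^{1/2}),&\text{if it does.}\end{cases}$$

**Remark 2.1** Condition (i) covers the 5- and 9-point stencils in two dimensions, and the 7- and 27-point stencils in three. It also covers incomplete factorizations with a fixed level of fill, lexicographic ordering, and pivots replaced by positive numbers, since their stencils satisfy $|v_d|\le1$. Condition (ii) covers SPD H-matrices, among them Stieltjes matrices, with any fixed stencil. The correction $P-Q$ accommodates two-level preconditioners $P^{-1}=Q^{-1}+ZEZ^T$, where $Z$ has $r$ columns. The conditioning hypothesis is required in each case.

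**Remark 2.2** The bound (3) applies to every method whose $k$-th residual is $\varphi(\mathscr AP^{-1})b$ with $\varphi\in\mathbb P_k$. Examples are Method 1.1, Chebyshev iteration and restarted GMRES.

## 3 Convergence properties of GMRES

Write $\operatorname{Im}X=(X-X^*)/(2i)$, and let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. In this section $C$ is an absolute constant, $\Lambda\ge2$, and $X\in\mathbb C^{n\times n}$ is any matrix with

$$\|X\|\le\Lambda,\qquad\operatorname{Im}X\succeq\Lambda^{-1}I. \tag{4}$$

We suppose that, for some integer $m\ge1$,

$$\min_{\varphi\in\mathbb P_m}\|\varphi(X)v\|\le\frac{\|v\|}{200m},\qquad\forall v\in\mathbb C^n. \tag{5}$$

The polynomial in (5) depends on $v$, and for nonnormal matrices there may be no comparably good common polynomial [16]. The next lemma finds one that works on a subspace of codimension at most $m$. It is a quantitative form of the fact that locally linearly dependent operators have a linear combination of small rank; see [4].

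**Lemma 3.1** *Under (4) and (5), there are a polynomial $\varphi\in\mathbb P_m$, all of whose zeros have modulus at least $\Lambda^{-1}$, and an orthogonal projector $\Pi$ with $\operatorname{rank}(I-\Pi)\le m$, such that $\|\varphi(X)\Pi\|\le1/16$.*

*Proof* Put $\Psi(v)=Xv\wedge\cdots\wedge X^mv$. If $\Psi\equiv0$, the minimal polynomial of $X$ has degree less than $m$. We normalize it at $0$ and take $\Pi=I$.

Otherwise, let the unit vector $b$ maximize $\|\Psi(b)\|$, and let $\varphi$ be the minimizer in (5) for $b$. For every $v$,

$$\|\varphi(X)v\wedge\Psi(v)\|=\|v\wedge\Psi(v)\|\le\frac{\|\Psi(b)\|}{200m}\|v\|^{m+1},\qquad\|\Psi(v)\|\le\|\Psi(b)\|\,\|v\|^m .$$

Substitute $v=b+\zeta y$ with $\|y\|=1$, and use Cauchy's estimate on the circle $|\zeta|=1/(m+1)$. The derivatives at $\zeta=0$ of $\varphi(X)v\wedge\Psi(v)$ and of $\Psi(v)$ have norms at most $e(m+1)\|\Psi(b)\|/(200m)$ and $e(m+1)\|\Psi(b)\|$, respectively. The product rule gives

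$$\|\varphi(X)y\wedge\Psi(b)\|\le\frac{2e(m+1)}{200m}\|\Psi(b)\|\le\frac1{16}\|\Psi(b)\| .$$

Thus $\varphi(X)y$ is within $1/16$ of the span of $Xb,\cdots,X^mb$. Let $\Pi$ project onto the vectors $y$ for which $\varphi(X)y$ is orthogonal to this span.

Finally, write $\varphi(\lambda)=(1-\lambda/\theta)\varphi_1(\lambda)$ for a zero $\theta$. The vector $y=\varphi_1(X)b$ is nonzero, and optimality gives $y-Xy/\theta\perp Xy$. Hence $|\theta|\ge\|Xy\|/\|y\|\ge\Lambda^{-1}$. $\square$

We now show that fast convergence prevents a block of the resolvent from losing numerical rank. The use of subharmonicity is in the spirit of Craig and Simon [5], and Step 3 below is a reflection argument of the kind used by Øksendal [11].

**Theorem 3.1** *Assume (4) and (5). Let $\Lambda^{-1}\le t\le\Lambda$, and let $\mathcal T(z)=U(X+zI)^{-1}V$ with $\|U\|,\|V\|\le\Lambda$. Suppose that, for integers $1\le k<p$ and some $\Gamma>0$,*

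$$\sigma_p(\mathcal T(0))\ge\Lambda^{-1},\qquad\sigma_{p-k}(\mathcal T(z))\le e^{-\Gamma}\quad\text{whenever }|z+it|=3|z-it|. \tag{6}$$

*Then either $m>k/4$, or $k\Gamma\le Cpm\log^2(m\Lambda)$.*

*Proof* Assume $m\le k/4$. Put $\tau=1/16$, and take $\varphi$ and $\Pi$ from Lemma 3.1.

*Step 1. Passage to the unit disc.* Let $Z=(itI-X)(itI+X)^{-1}$. Since

$$\|(itI+X)v\|^2-\|(itI-X)v\|^2=4t\,v^*(\operatorname{Im}X)v,$$

we have $\|Z\|^2\le1-\Lambda^{-4}$. Thus $\|(\zeta I-Z)^{-1}\|\le2\Lambda^4$ for $|\zeta|\ge1$. With $V_1=(itI+X)^{-1}V$ and $\zeta=(it+z)/(it-z)$,

$$U(\zeta I-Z)^{-1}V_1=\mathcal T(z)/(1+\zeta),\qquad\|V_1\|\le\Lambda^2. \tag{7}$$

The point $z=0$ becomes $\zeta=1$, and the circle in (6) becomes $|\zeta|=3$. The function

$$q(\zeta)=\Big(\frac{1+\zeta}2\Big)^m\varphi\Big(it\,\frac{1-\zeta}{1+\zeta}\Big)$$

is a polynomial of degree at most $m$. It satisfies $q(1)=1$, $\|q(Z)\Pi\|\le\tau$, and $|q|\le(1+\Lambda^2)^m$ on the unit disc.

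Write $\tilde f(\zeta)=\zeta^m\overline{f(1/\bar\zeta)}$. By the Fejér–Riesz theorem, there is a polynomial $\rho$ of degree $m$, with all zeros in $|\zeta|<1$, such that $|\rho|^2=|q|^2+\tau^2$ on $|\zeta|=1$. Then

$$\rho=\frac{\tilde q}{\tilde\rho}\,q+\frac{\tau\zeta^m}{\tilde\rho}\,\tau .$$

Both fractions are analytic and bounded by $1$ on the closed disc. By von Neumann's inequality, $E=\rho(Z)\Pi$ therefore has norm at most $2\tau$.

Put $h=\log|\rho/\tau|$ and $\tilde h=\log|\tilde\rho/\tau|$. We have $\log16\le h(1)\le3$. The maximum principle gives a number $h_0$ with $3\le h_0\le Cm\log\Lambda$ such that

$$h(\zeta)\le h_0\ \ (|\zeta|\le3),\qquad0\le\tilde h(\zeta)\le\min\{h_0,h(1/\bar\zeta)\}\ \ (|\zeta|\le1). \tag{8}$$

In particular, $h\ge0$ on $|\zeta|\ge1$.

*Step 2. Continuation of the resolvent.* The function

$$D(\zeta)=(\zeta I-Z)^{-1}(\rho(\zeta)I-\rho(Z))\Pi=(\zeta I-Z)^{-1}(\rho(\zeta)I-E)\Pi$$

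is a matrix polynomial. For $|\zeta|\ge1$ we have $\|D\|\le6\Lambda^4|\rho|$. The maximum principle then gives $\|D\|\le6\Lambda^4|\tilde\rho|$ for $|\zeta|\le1$.

The function $G(\zeta)=D(\zeta)(\rho(\zeta)I-E)^{-1}$ is analytic where $|\rho|>2\tau$. Where $|\rho|\ge4\tau$ it satisfies

$$\|G(\zeta)\|\le12\Lambda^4\ \ (|\zeta|\ge1),\qquad\|G(\zeta)\|\le12\Lambda^4e^{\tilde h(\zeta)}\ \ (|\zeta|<1). \tag{9}$$

At such points with $|\zeta|\ge1$, it differs from $(\zeta I-Z)^{-1}$ by a matrix of rank at most $m$.

*Step 3. Harmonic measure.* Let $\Omega$ be the component of $\{|\zeta|<3,\ |\rho|>4\tau\}$ that contains $1$, and let $\varpi$ be its harmonic measure at $1$. Since $h$ is harmonic in $\Omega$, we have $h(1)\le\log4+h_0\,\varpi(|\zeta|=3)$. Hence

$$\varpi(|\zeta|=3)\ge1/h_0. \tag{10}$$

Let $\mathcal K=\{|\zeta|\le1,\ |\rho|\le4\tau\}$. For $y\ge2$ let $S=\{\zeta\in\mathcal K:\tilde h(\zeta)\ge y\}$. This is a compact subset of the open disc, because $\tilde h=h$ on the unit circle. Let $S'$ be its reflection in that circle.

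Start planar Brownian motion at $1$ and stop it on reaching $\mathcal K\cup S'$. Let $a$ and $a'$ be the probabilities that it stops in $S$ and in $S'$. A path that leaves $\Omega$ through $S$ stops in $S\cup S'$, so $\varpi(S)\le a+a'$. Outside $\mathcal K$ the function $h$ is harmonic and nonnegative, and $h\ge y$ on $S'$ by (8). Optional stopping gives $a'\le3/y$.

Let $g(\zeta)$ be the probability that unstopped Brownian motion from $\zeta$ reaches $S$ before $S'$, minus the probability of the opposite order. By reflection, $g=0$ on the unit circle, and therefore $g\ge0$ in the disc. Optional stopping now gives $0=g(1)\ge a-a'$. Thus $\varpi(S)\le6/y$, and integration over $y$ yields

$$\int_{|\zeta|<1}\tilde h\,d\varpi\le2+6\log h_0. \tag{11}$$

*Step 4. A determinant.* By (6), (7) and Step 2, $\sigma_{p-m}(UG(1)V_1)\ge1/(2\Lambda)$. Choose $Y_1,Y_2$ with $p-m$ orthonormal columns such that

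$$\Delta(\zeta)=\det\big(Y_1^*UG(\zeta)V_1Y_2\big)$$

satisfies $|\Delta(1)|\ge(2\Lambda)^{-p}$. On the part of $\partial\Omega$ with $|\zeta|=3$, at least $k-2m\ge k/2$ singular values of the matrix inside the determinant are at most $e^{-\Gamma}$. The function $\log|\Delta|$ is subharmonic near $\overline\Omega$, so (9)–(11) give

$$-p\log(2\Lambda)\le\int\log|\Delta|\,d\varpi\le p\log(12\Lambda^7)+p(2+6\log h_0)-\frac{k\Gamma}{2h_0}.$$

Since $h_0\le Cm\log\Lambda$, the assertion follows. $\square$

## 4 Decay properties of the shifted matrix

We now verify (6) for blocks of $(\mathscr A+zP)^{-1}$. From here on, $c$ and $C$ are positive constants that depend only on $d,\omega,\mathcal S,\beta,\delta$.

Distances on the grid are taken in the maximum norm. Fix an integer $R\ge1$ with $|v|\le R$ on $\mathcal S$. The *layer* $j$ consists of the $N=L^{d-1}$ sites with $x_1=j$, and $u_j$ is the restriction of a vector $u$ to it.

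Write $\xi=(\xi_1,\xi')\in[-\pi,\pi]^d$. The symbol of $W$ is

$$w(\xi)=2\gamma(\xi')-2\cos\xi_1,\qquad\gamma(\xi')=d-\frac{\omega^2}2-\sum_{j\ge2}\cos\xi_j>0 .$$

Its zero set $\mathcal F$ bounds a convex body in $(-\pi/2,\pi/2)^d$. It consists of the points $(\pm\vartheta(\xi'),\xi')$ with $\gamma(\xi')\le1$, where $\vartheta=\arccos\gamma$. On the convex set $\{\gamma<1\}$,

$$\partial_2^2\vartheta=-\frac{\cos\xi_2+\gamma\,(\partial_2\vartheta)^2}{\sin\vartheta}\le-\Big(1-\frac{\omega^2}2\Big). \tag{12}$$

The first lemma says that an admissible matrix cannot annihilate all plane waves locally. It is the only place where conditions (i) and (ii) are used. Put $q_x(\xi)=\sum_vQ_{x,x+v}e^{iv\cdot\xi}$.

**Lemma 4.1** *There is an integer $\ell_0\ge R$, depending only on $d,\omega,\mathcal S$, with the following property. Let $Q$ be $\mathcal S$-admissible. Suppose that the cube of radius $2\ell_0$ about a site $y$ lies in the grid, and that $Q_{xx}\le2Q_{yy}$ on this cube. Then some $x$ with $|x-y|\le\ell_0$ satisfies $\max_{\mathcal F}|q_x|\ge Q_{yy}/\ell_0$.*

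*Proof* Otherwise take counterexamples with $\ell_0\to\infty$, translate $y$ to $0$, scale so that $Q_{00}=1$, and pass to an entrywise limit. The limit $Q$ is a positive semi-definite matrix on $\mathbb Z^d$ with stencil $\mathcal S$, bounded entries and $Q_{00}=1$. It satisfies (i) or (ii), and every $q_x$ vanishes on $\mathcal F$.

With $\chi_x=e^{-\alpha|x|}$ and $0<\alpha<1$, set

$$f_\alpha(\xi)=\sum_{x,y}\chi_x\chi_yQ_{xy}e^{i(y-x)\cdot\xi}\Big/\sum_x\chi_x^2Q_{xx}.$$

This is a nonnegative trigonometric polynomial with mean $1$ and frequencies in $\mathcal S$. For $\xi\in\mathcal F$ we may replace $\chi_y$ by $\chi_y-\chi_x=O(\alpha)\chi_y$. Since $|Q_{xy}|\le\sqrt{Q_{xx}Q_{yy}}$, this shows $f_\alpha\le C\alpha$ on $\mathcal F$. A limit $f=\sum_vf_ve^{iv\cdot\xi}$ as $\alpha\to0$ is nonnegative, has $f_0=1$, and vanishes on $\mathcal F$.

In case (ii) the real coefficients $f_v=f_{-v}$ satisfy $\sum_{v\ne0}|f_v|\le1$. Then $\cos(v\cdot\xi)=\pm1$ on all of $\mathcal F$ for some $v\neq0$. This is impossible, because $\mathcal F$ is connected and does not lie in a hyperplane.

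In case (i), regard $f$ and $w$ as Laurent polynomials in $z_j=e^{i\xi_j}$. The extreme coefficients of $w^2$ in $z_1$ equal $1$. So we can write $f=w^2g+g_1$, where $g_1$ is a polynomial of degree at most $3$ in $z_1$. Whenever $\gamma(\xi')<1$, the nonnegative function $f$ has double zeros at $z_1=e^{\pm i\vartheta}$. Hence $g_1=0$.

The Newton polytope of $f$ is thus the sum of those of $w^2$ and $g$. The latter contains $0$, since $g$ is real on the torus and nonzero. So the convex hull of $\mathcal S$ contains every $2e_j$, a contradiction. $\square$

A *probe at $x$* is a functional $u\mapsto\sum_{|v|\le R}\phi_{x,v}u_{x+v}$ with real coefficients such that

$$|\phi_{x,v}|\le2,\qquad\max_{\mathcal F}|\hat\phi_x|\ge1/\ell_0,\qquad\text{where }\hat\phi_x(\xi)=\sum_v\phi_{x,v}e^{iv\cdot\xi}.$$

The next two lemmas involve a parameter $\mu>0$, which is assumed to be smaller than a suitable constant. We put $\ell=\lceil\mu^{-24}\rceil$ and assume

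$$\ell\le\mu^2L,\qquad e^{-1/\mu}\le\eta\le1. \tag{13}$$

A transverse frequency $\xi'$ is called *propagating* if $\gamma(\xi')\le1-\mu^2$. Let $N_*$ be the number of propagating frequencies in $(2\pi/L)\mathbb Z^{d-1}$.

Roughly $N_*$ linear conditions are needed to suppress all waves that move to the right. Probes reduce this number, wherever they are placed.

**Lemma 4.2** *Consider vectors $u$ on $\{1,\cdots,\ell\}\times(\mathbb Z/L\mathbb Z)^{d-1}$. Let $g$ be $Wu$ on the layers $2,\cdots,\ell-1$, with periodic transverse boundary conditions. Let $\Phi u$ list the values of probes at $n_1$ distinct sites, each at distance at least $\mu^2\ell$ from the layers $1$ and $\ell$. Put $a=\lfloor\ell/2\rfloor$. On a subspace of codimension at most $N_*-cn_1/\ell+C\mu^2N$,*

$$\operatorname{Im}(u_{a+1}^*u_a)+c\mu\sum_{a-R<j\le a}\|u_j\|^2\le\|\Phi u\|^2+C\ell^4\|g\|^2+\eta\|u\|^2. \tag{14}$$

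*Proof* After a unitary transverse Fourier transform, each frequency obeys

$$-\hat u_{j+1}+2\gamma\hat u_j-\hat u_{j-1}=\hat g_j .$$

If $1-\mu^2<\gamma<1$, impose $\hat u_a=\hat u_{a+1}=0$. If $1\le\gamma<1+\mu^2$, impose $\hat u_1=\hat u_\ell=0$. These are at most $C\mu^2N$ conditions, because $\nabla\gamma\ne0$ on $\{\gamma=1\}$.

For each propagating frequency, define $y_\pm(\xi')$ by $\hat u_j=y_+e^{-i\vartheta j}+y_-e^{i\vartheta j}$ for $j=a,a+1$. Let $U_\pm y_\pm$ be the resulting superpositions of plane waves, so that $\|U_\pm\|=\sqrt\ell$. Put $u^\circ=u-U_+y_+-U_-y_-$.

For $\gamma<1$, the Fourier component of $u^\circ$ solves the recurrence with zero data at $a,a+1$. Its norm is therefore at most $\ell^2\|\hat g\|$. For $\gamma\ge1$, the solution with zero data at $1,\ell$ obeys the same bound. For $\gamma\ge1+\mu^2$ there is also a homogeneous part, of modulus at most $e^{-\mu(j-1)}|\hat u_1|+e^{-\mu(\ell-j)}|\hat u_\ell|$.

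Let $\Delta$ be the norm of $u^\circ$ on the layers at distance at least $\mu^2\ell/2$ from both ends. These estimates and (13) give

$$3\Delta^2\le C\ell^4\|g\|^2+C\ell e^{-\mu^3\ell}\|u\|^2\le C\ell^4\|g\|^2+\eta\|u\|^2. \tag{15}$$

A propagating frequency has $\sin\vartheta\ge\mu$ and contributes $\sin\vartheta\,(|y_+|^2-|y_-|^2)$ to $\operatorname{Im}(u_{a+1}^*u_a)$. Thus

$$\operatorname{Im}(u_{a+1}^*u_a)\le\|y_+\|^2-\mu\|y_-\|^2+\Delta^2. \tag{16}$$

Put $\Phi_\pm=\Phi U_\pm$. Then $\|\Phi\|\le C$ and $\|\Phi_\pm\|^2\le C\ell$. The functions $|\hat\phi_x|$ are even and uniformly Lipschitz. So for each probe, $|\hat\phi_x(-\vartheta(\xi'),\xi')|\ge c$ at $cN$ or more propagating frequencies. Hence $\operatorname{tr}\Phi_+^*\Phi_+\ge cn_1$. It follows that $\Phi_+^*\Phi_+$ has at least $cn_1/\ell-C\mu^2N$ eigenvalues above $\mu^2\ell$. We require $y_+$ to lie in the span of their eigenvectors.

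Next we show that the probes distinguish the two directions of propagation:

$$\|\Phi_+^*\Phi_-\|_F^2\le CN\ell^{3/2}. \tag{17}$$

Expanding both probe symbols writes $\Phi_+^*\Phi_-$ as a sum of $C$ matrices. In each of them, the entry at $(\xi',\xi'+\psi)$ has modulus

$$\frac1N\Big|\sum_{j=1}^\ell f_j(\psi)e^{ij\alpha}\Big|,\qquad\alpha=\vartheta(\xi')+\vartheta(\xi'+\psi),\qquad f_j(\psi)=\sum_{x'}a_{j,x'}e^{i\psi\cdot x'},$$

with $|a_{j,x'}|\le4$. Fix $\psi$. By (12), $\alpha\in(0,\pi)$ is a uniformly concave function of $\xi_2$. Therefore at most $CN\ell^{-1/2}$ frequencies $\xi'$ place $\alpha$ in a given interval $\mathcal I$ of length $1/\ell$.

For $f(\alpha)=\sum_jf_j(\psi)e^{ij\alpha}$ we have $\max_{\mathcal I}|f|^2\le\int_{\mathcal I}(\ell|f|^2+2|ff'|)$. Summing over the intervals and using Parseval's identity gives

$$\sum_{\xi'}|f(\alpha)|^2\le CN\ell^{1/2}\sum_j|f_j(\psi)|^2 .$$

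Since $\sum_{j,\psi}|f_j(\psi)|^2\le16\ell N^2$, we obtain (17). So, at the cost of $CN\ell^{-1/4}\le C\mu^2N$ further conditions, we may assume $\|\Phi_+^*\Phi_-y_-\|\le\ell^{7/8}\|y_-\|$.

The total number of conditions is as stated. Applying $\Phi_+^*$ to $\Phi u=\Phi_+y_++\Phi_-y_-+\Phi u^\circ$ gives

$$\mu^2\ell\|y_+\|\le C\sqrt\ell\,(\|\Phi u\|+\Delta)+\ell^{7/8}\|y_-\| .$$

As $\ell^{-1/8}\le\mu^3$, this implies $2\|y_+\|^2\le\|\Phi u\|^2+\Delta^2+\frac\mu2\|y_-\|^2$. With (16),

$$\operatorname{Im}(u_{a+1}^*u_a)+\frac\mu2\big(\|y_+\|^2+\|y_-\|^2\big)\le\|\Phi u\|^2+2\Delta^2 .$$

Finally, $\|u_j\|\le\|y_+\|+\|y_-\|+\Delta$ for $a-R<j\le a$. Now (15) yields (14). $\square$

We return to the Dirichlet grid. Let $Q$ be SPD with $Q_{xy}=0$ for $|x-y|>R$, so that $Q\preceq C\operatorname{diag}(Q)$. Fix $t>0$ and $s\ge1$. Let $z$ lie on the circle in (6), which implies $\operatorname{Im}z\ge t/2$ and $|z|\le2t$.

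Call a site $x$ *heavy* if $tQ_{xx}\ge1$. Call it *absorbing* if $u\mapsto(Qu)_x/\lambda_x$ is a probe for some $\lambda_x\ge\max\{Q_{xx}/2,\,1/(st)\}$.

Let $\Pi_a$ be the projector onto the vectors supported in the layers $j>a$ that is orthogonal for $\langle u,v\rangle_Q=u^*Qv$. The quadratic form

$$J_a(u)=\eta\sum_{j>a}\|u_j\|^2+\operatorname{Im}z\,\|\Pi_au\|_Q^2$$

measures the energy dissipated beyond layer $a$. It is nonincreasing in $a$.

**Lemma 4.3** *Consider the slab of layers $a_0<j\le a_1=a_0+\ell+R$ in the grid. Suppose that it contains $n_2$ heavy sites, and $n_1$ absorbing sites at distance at least $2\mu^2\ell$ from its two end layers. In the space of vectors $u$ with $(\mathscr A+zQ)u=0$ on all layers $j>a_0$, there is a subspace of codimension at most*

$$N_*-cn_1/\ell+2n_2+C\mu^2N \tag{18}$$

*on which $J_{a_1}(u)\le(1-\theta)J_{a_0}(u)$, where $\theta=c/(s\ell^4)$.*

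*Proof* Let $\Sigma$ be the first $\ell$ layers of the slab, and put $D=J_{a_0}(u)-J_{a_1}(u)$. Vectors supported in $\Sigma$ lie in the range of $\Pi_{a_0}-\Pi_{a_1}$. Hence

$$D\ge\eta\|u_\Sigma\|^2+\frac t2(Qu)_\Sigma^*Q_{\Sigma\Sigma}^{-1}(Qu)_\Sigma\ge\eta\|u_\Sigma\|^2+ct\sum_{x\in\Sigma}\frac{|(Qu)_x|^2}{Q_{xx}}. \tag{19}$$

Impose $u_x=(Qu)_x=0$ at the heavy sites of the slab. Also impose $u_x=0$ at the sites of $\Sigma$ that have a transverse coordinate equal to $1$ or $L$. There are at most $C\ell N/L\le C\mu^2N$ of these, and the periodic and Dirichlet versions of $Wu$ then agree on $\Sigma$. Finally, impose the conditions of Lemma 4.2 on $u_\Sigma$, with the probes at the absorbing sites. The total is bounded by (18).

By (19) and the definition of absorbing sites, $\|\Phi u\|^2\le CsD$. On $\Sigma$ we have $Wu=-i\eta u-zQu$, and $t<1/Q_{xx}$ wherever $(Qu)_x\ne0$. So (19) also gives $\|g\|^2\le CD$. Let $a=a_0+\lfloor\ell/2\rfloor$, and let $v$ be the restriction of $u$ to the layers $a-R<j\le a$. Then (14) becomes

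$$\operatorname{Im}(u_{a+1}^*u_a)+c\mu\|v\|^2\le Cs\ell^4D. \tag{20}$$

Let $u_>$ be the restriction of $u$ to the layers $j>a$. The imaginary part of $u_>^*(\mathscr A+zQ)u=0$ is

$$\operatorname{Im}(u_{a+1}^*u_a)=\eta\|u_>\|^2+\operatorname{Im}\big(z\langle u_>,u\rangle_Q\big).$$

Since $Q$ only couples sites within distance $R$,

$$\langle u_>,u\rangle_Q=\langle u_>,\Pi_au\rangle_Q=\|\Pi_au\|_Q^2-\langle v,(\Pi_a-\Pi_{a+R})u\rangle_Q .$$

Here $t\|(\Pi_a-\Pi_{a+R})u\|_Q^2\le2D$. Also $t\|v\|_Q^2\le C\|v\|^2$, because $v$ vanishes at heavy sites. With (20) we conclude that

$$J_{a_1}(u)\le J_a(u)\le\operatorname{Im}(u_{a+1}^*u_a)+C\|v\|\sqrt D\le Cs\ell^4D+CD/\mu\le Cs\ell^4D .$$

Rearranging gives the assertion. $\square$

*Proof of Theorem 2.1* Let $\epsilon$ be large. We may assume $\epsilon_r>\epsilon^\delta$ and $\mathrm{IT}(P)\le\epsilon$, since otherwise (3) is trivial. Scale $P$ and $Q$ by the same factor so that $\|Q\|=1$. Then $\epsilon^{-\beta}\le Q_{xx}\le1$. Since $r<n$, the two matrices agree on a nonzero vector, so the spectrum of $P$ lies in $[\epsilon^{-2\beta},\epsilon^\beta]$.

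*Step 1. Choice of $t$ and $\mu$.* We seek a scale at which absorbing sites far outnumber heavy sites. Put $s=\epsilon^{\delta/2}$, $f_0=(\log\epsilon)^{-d-1}$ and $f_{j+1}=f_j^{52}$. Let $F_j$ be the fraction of sites with $Q_{xx}\ge\epsilon^{-\beta}s^j$. Then $F_0=1$, and $F_j=0$ for $j>2\beta/\delta$. So some $j\le2\beta/\delta$ has $F_j\ge f_j$ and $F_{j+1}<f_{j+1}$. Set

$$t=\epsilon^\beta s^{-j-1},\qquad\mu=f_j^2 .$$

Then $\epsilon^{-1}\le t\le\epsilon^\beta$ and $(\log\epsilon)^{-C}\le\mu\le(\log\epsilon)^{-2}$. In particular (13) holds. There are at most $\mu^{26}n$ heavy sites.

At least $f_jn$ sites satisfy $Q_{xx}\ge1/(st)$, and at least half of them are farther than $C\log\epsilon$ from the boundary. From such a site, repeatedly move to a site within distance $2\ell_0$ whose diagonal entry is more than twice as large. After at most $\beta\log_2\epsilon$ moves this stops at a site $y$ to which Lemma 4.1 applies. The site $x$ given by that lemma is absorbing, with $\lambda_x=Q_{yy}$. Each $x$ arises from at most $C(\log\epsilon)^d$ starting sites. Thus there are at least $cf_jn/(\log\epsilon)^d\ge\mu n$ absorbing sites.

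*Step 2. The matrix $\mathcal T$.* Let $\nu$ be the largest integer with

$$H:=\nu(\ell+R)+R+1\le\mu^2\epsilon_r .$$

Then $\nu\ge c\mu^2\epsilon_r/\ell$. Divide the first $2HB$ layers into $B=\lfloor L/(2H)\rfloor$ blocks of $2H$ layers. Read from its outer end, each half of a block consists of $R$ layers, then $\nu$ slabs of $\ell+R$ layers, then one *middle layer*. Since $H\le\mu^2L$,

$$2B\nu\ell N\le n\le CB\nu\ell N,\qquad r\le n/\epsilon_r\le C\mu^2BN. \tag{21}$$

Only $C\mu^2n$ sites lie outside the slabs or within $2\mu^2\ell$ of an end of a slab. So the numbers $n_1$ of Lemma 4.3, summed over all slabs, total at least $\mu n/2$.

Let $I_{\rm out}$ be the coordinate projector onto the middle layers. Let $I_{\rm in}$ be the one onto the layers $j\equiv0,1\pmod{2H}$. Define

$$\mathcal T(z)=I_{\rm out}(\mathscr A+zP)^{-1}I_{\rm in}.$$

*Step 3. Transmission at $z=0$.* The transverse sine modes reduce $\mathscr Au=0$ to

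$$\hat u_{j+1}+\hat u_{j-1}=(2\gamma+i\eta)\hat u_j .$$

Counting lattice points in the convex set $\{\gamma\le1-\mu^2\}$ shows that $N_*+O(N/L)$ sine modes are propagating. For these modes, all powers of the transfer matrix at $\eta=0$ are bounded by $C/\mu$. With damping, the powers of order between $-H$ and $H$ are bounded by $(C/\mu)(1+C\eta/\mu)^H\le C/\mu$.

In each block, prescribe arbitrary combinations of these modes on the two middle layers, and extend them through the block by the recurrence. Set $u=0$ outside the blocks. Then $b=\mathscr Au$ satisfies $I_{\rm in}b=b$, and

$$\|b\|\le C\mu^{-1}\sqrt H\,\|I_{\rm out}u\|\le\epsilon\|\mathcal T(0)b\| .$$

Hence $\sigma_p(\mathcal T(0))\ge1/\epsilon$ for some $p$ with $2BN_*-C\mu^2BN\le p\le2BN$.

*Step 4. Absorption on the circle.* Let $z$ lie on the circle in (6). Consider the left half of a block, with slab boundaries $a_0<\cdots<a_\nu$. For $b$ supported in the layers $j\le a_0$, put $u=(\mathscr A+zQ)^{-1}b$ and write $J_{a_j}(u)=\|E_jb\|^2$. We have

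$$J_{a_0}(u)\le\operatorname{Im}(u^*b)\le\|b\|^2/\eta .$$

The squared norm of $u$ on the two middle layers of the block is at most $J_{a_\nu}(u)/\eta$.

By monotonicity, $E_{j+1}=G_jE_j$ for a contraction $G_j$ that vanishes on the orthogonal complement of the range of $E_j$. By Lemma 4.3, $G_j$ has at most $N_j$ singular values above $\sqrt{1-\theta}$, where $N_j$ is the number (18) for that slab.

Let $\bar N$ be the mean of the $N_j$, and put $N'=\lceil\bar N+\mu^2N\rceil$. The product of the $N'$ largest singular values is submultiplicative, so

$$\sigma_{N'}(G_{\nu-1}\cdots G_0)^{N'}\le(1-\theta)^{\sum_j(N'-N_j)/2}\le e^{-\theta\nu\mu^2N/2}.$$

Consequently, the map from $b$ to the two middle layers is within $\eta^{-1}e^{-\theta\nu\mu^2/4}$ of a map of rank at most $\bar N+\mu^2N$. This follows from the last display if $N'\le2N$, and is trivial otherwise. Reflection in $x_1$ gives the same statement for right halves.

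Now let $u=(\mathscr A+zQ)^{-1}I_{\rm in}b$ with $b$ arbitrary, and let $u'$ be its restriction to one block. Then $(\mathscr A+zQ)u'=b^-+b^+$, where $b^-$ and $b^+$ are supported within $R$ layers of the two ends of the block. They depend linearly on $b$, and the two half-block estimates apply to them. Summed over all blocks, their squared norms are at most $\|\mathscr A+zQ\|^2\eta^{-2}\|b\|^2$.

Replacing $Q$ by $P$ changes the inverse by rank at most $r$. Therefore $\mathcal T(z)$ is within $\epsilon^Ce^{-\theta\nu\mu^2/4}$ of a matrix whose rank, by (18) and (21), is at most

$$2B(N_*+C\mu^2N)-\frac{c\mu n}{\ell\nu}+\frac{2\mu^{26}n}\nu+r\le2BN_*-c\mu BN .$$

Thus $\sigma_{p-k}(\mathcal T(z))\le e^{-\Gamma}$ on the whole circle, with

$$k\ge c\mu BN\ge c\mu\max\{p,\epsilon\},\qquad\Gamma=\frac{\theta\nu\mu^2}4-C\log\epsilon\ge\frac{\epsilon_r}{s(\log\epsilon)^C}.$$

*Step 5. Conclusion.* Apply Theorem 3.1 with

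$$X=P^{-1/2}\mathscr AP^{-1/2},\qquad U=I_{\rm out}P^{-1/2},\qquad V=P^{-1/2}I_{\rm in},\qquad\Lambda=\epsilon^C .$$

Condition (4) holds because $\operatorname{Im}X=\eta P^{-1}$, and Steps 3 and 4 give (6). In $m=j\,\mathrm{IT}(P)$ steps, GMRES reduces every residual by $2^{-j}$. Since $\mathscr AP^{-1}=P^{1/2}XP^{-1/2}$, the left side of (5) is at most $\epsilon^{\beta/2}2^{-j}\|v\|$. So (5) holds for $j=\lceil(\beta+2)\log_2\epsilon\rceil$.

Both alternatives of Theorem 3.1 give $m\ge\epsilon_r/(s(\log\epsilon)^C)$. As $s=\epsilon^{\delta/2}$, this proves (3) for large $\epsilon$. $\square$

## 5 Examples

The three examples below show that the bound (3) is attained up to the factor $\epsilon^\delta$, and that admissibility cannot be dropped. Their iteration counts are proved bounds; no numerical experiments are reported. Throughout, $L\ge\epsilon$ and $\epsilon$ is large. Each preconditioner is a function of $W$ with $\kappa_2(P)\le C\epsilon$, so it meets the conditioning hypothesis for $\beta\ge2$.

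**Lemma 5.1** *If $\mathscr AP^{-1}$ is normal, with eigenvalues in the upper half-plane and condition number $\kappa$, then $\mathrm{IT}(P)\le45\kappa$.*

*Proof* Scale the eigenvalues so that $8\le|\lambda|\le8\kappa$. The entire function $(e^{i\lambda}-1)/(i\lambda)$ equals $1$ at $0$ and has modulus at most $1/4$ on the spectrum. Its Taylor polynomial of degree $k=\lceil44\kappa\rceil$ differs from it there by at most $\sum_{j>k}(8e\kappa/j)^j\le1/4$. $\square$

**Example 5.1** (The VPMHSS preconditioner) For the problem (2), the matrix of Method 1.1 is $P=K+\sqrt{\omega^4+\eta^2}\,I$. It has the stencil of $W$. The eigenvalues of $\mathscr AP^{-1}$ have moduli between $c\eta$ and $C$, so $\mathrm{IT}(P)\le C\epsilon$. At fixed $\omega$ the same holds for $P=I$.

**Example 5.2** (A coarse space) Take $Q=I$. Since $\nabla w\ne0$ on $\mathcal F$, there is a constant $C_1\ge1$ such that $W$ has at most $C_1\sigma n$ eigenvalues in $[-\sigma,\sigma]$ whenever $\sigma\ge1/L$. If $r\le C_1n/\epsilon$, take $P=I$.

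Otherwise put $\sigma=r/(C_1n)$. Let $P$ act as $|\lambda+i\eta|$ on each eigenvector of $W$ whose eigenvalue satisfies $|\lambda|\le\sigma$, and as $1$ on the others. Then $\operatorname{rank}(P-Q)\le r$, and the eigenvalues of $\mathscr AP^{-1}$ have moduli between $\sigma$ and $C$. In both cases

$$\mathrm{IT}(P)\le C\min\{\epsilon,n/r\}.$$

**Example 5.3** (The stencil of $W^2$) Let $P=T+W^2$. An eigenvalue $\lambda$ of $W$ gives the eigenvalue $(\lambda+i\eta)/(\lambda^2+\eta)$ of $\mathscr AP^{-1}$. Using $|\lambda|\le4d$ and treating $\lambda^2\le\eta$ and $\lambda^2>\eta$ separately, we find

$$\frac1{8d}\le\frac{|\lambda+i\eta|}{\lambda^2+\eta}\le1+\frac1{2\sqrt\eta}.$$

Hence $\mathrm{IT}(P)\le C\sqrt\epsilon$. Together with Example 5.1 and Theorem 2.1, this proves Corollary 2.1.

## 6 Conclusions

For the damped Helmholtz model problem, the loss of robustness of the VPMHSS preconditioner cannot be cured by choosing better entries. Among polynomially conditioned SPD preconditioners with a fixed convex stencil, its exponent is optimal until the stencil contains that of $W^2$. On the smaller stencils, an SPD coarse correction improves the exponent only when its rank exceeds $n/\epsilon$ by a power of $\epsilon$. Theorem 3.1 uses no grid structure and may give lower bounds for other preconditioned systems.

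The results concern one fixed SPD preconditioner for the complex system (1), at a fixed number of points per wavelength, and the threshold $\epsilon_0$ is not explicit. They do not cover complex preconditioners, normal equations, or iterations that alternate between different SPD matrices. For general SPD matrices whose stencil contains that of $W^2$, we have proved only the upper bound $O(\epsilon^{1/2})$. Whether that exponent is optimal remains open.
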